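# CONVERGENCE OF THE MAXIMAL FLOW SIMPLEX METHOD UNDER RULES THAT DO NOT READ CAPACITIES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The following question is considered for the tree method of Fulkerson and Dantzig:

"How many steps are needed to reach a maximal flow in a network of $n$ nodes and $m$ arcs, if arcs are selected without looking at capacities or amounts of flow?"

Call such selection rules *blind*. The bound $nm$ of Goldfarb and Hao is lowered to $nm/2+m$ for all networks, with no perturbation and with ties settled arbitrarily. In two cases, the worst case of the best deterministic blind rule is determined within a small factor:

| Networks | Steps necessary | Steps sufficient |
|---|---|---|
| no parallel arcs | $n^3/48-O(n^2)$ | $n^3/12+O(n^2)$ |
| parallel arcs allowed, $m\ge n^2$ | $nm/8-O(m+n^3)$ | $nm/4+O(m+n^2\sqrt m)$ |

Randomized blind rules cannot improve the orders $n^3$ and $nm$. The lower bounds use prescribed starting trees with zero flow, and integer capacities of $O(n+\log m)$ digits. The correct order for sparse networks is left open.

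---

Fulkerson and Dantzig [1] proved that their method is finite when the capacities are perturbed. Goldfarb and Hao [2] gave a blind rule needing at most $nm$ steps, and Goldberg, Grigoriadis and Tarjan [3] made its steps cheap. We know of no better published bound for a blind rule with arbitrary capacities. Section I describes two refinements of that rule, and section II bounds their steps. Sections III and IV contain the principal result: on dense networks no blind rule can gain more than a further constant factor, whatever memory, computation or randomness it uses.

Zadeh [4] gave networks on which shortest augmenting paths require order $n^3$ augmentations, and we borrow his idea of reversing a bipartite graph many times. Our networks must also withstand a rule that knows the construction and learns from every step. Lower bounds for other classes of pivot rules, on general linear programs, appear in [5] and [6].

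## I. Description of the Rules

The network is connected and has no loops. It has a source $A$ and a sink $B$, and each arc $e$ may carry at most $c_e>0$ in either direction. It is *simple* if it has no parallel arcs.

We recall the method of [1]. A *basic partition* consists of two disjoint trees $T_A\ni A$ and $T_B\ni B$ covering the nodes, with every other arc either *idle* (zero flow) or *barred* (saturated in a specified direction). By the theorem of [1], the flow in a tree arc is then a sum of the flows in the arcs outside the trees, with coefficients $0,\pm1$. The coefficient of an arc $e$ records whether, and in which direction, the tree arc is used by the circuit or the chain from $A$ to $B$ that $e$ completes. If the flow respects the capacities, we have a *state*.

An arc joining the two trees is *eligible* if it is idle or is barred from $T_B$ to $T_A$. A *step* introduces an eligible arc, which completes a chain from $A$ to $B$. The *slack* of an arc of this chain is its capacity less its flow in the direction of the chain. The least slack is sent along the chain, and one arc attaining it is barred. What remains forms the new trees. The arc just barred carries flow from the new $T_A$ to the new $T_B$. When no arc is eligible, the trees define a saturated cut and the flow is maximal.

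A rule is *blind* if it selects the eligible arc using only the graph, the sequence of basic partitions met so far, and possibly random bits. Examples are the least-index, least-entered, steepest-edge and random-edge rules, with equal candidates ordered by index.

For our rules, give each node a weight $h_v>0$ and each arc $uv$ the length $\ell_{uv}=h_u+h_v$. An arc is *open from $u$ to $v$* unless it is barred from $u$ to $v$. Let $d(v)$ be the length of a shortest open path from $A$ to $v$, and $d'(v)$ that of one from $v$ to $B$. Write an eligible arc as $p\to q$, with $p\in T_A$.

**Rule 1.** Introduce an eligible arc minimizing $d(p)+\ell_{pq}$.

**Rule 2.** Among the eligible arcs $p\to q$ traversed in that direction by a shortest open path from $A$ to $B$, introduce one minimizing $d(q)$.

With equal weights, Rule 1 is the rule of [2]. The use of both distances follows Dinic [7] and Edmonds and Karp [8]. Unequal lengths have been used in other flow algorithms [9], [10].

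## II. Proof of the Upper Bounds

**Theorem 1:** *For any capacities, any starting state and any settlement of ties, the following hold.*

*(a) With $h_v=\sqrt{\deg v}$, Rule 1 takes at most*
$$m+\tfrac14\Big(\sum_v\sqrt{\deg v}\Big)^2\le m+\tfrac12nm$$
*steps.*

*(b) With equal weights, Rule 2 takes at most $n^3/12+2n^2$ steps in a simple network.*

*(c) If $m\ge n^2$ and $h_v=\lceil\sqrt{(\deg v)/n}\,\rceil$, Rule 2 takes at most $nm/4+O(m+n^2\sqrt m)$ steps.*

The proof also covers directed arcs, if an empty arc outside the trees is regarded as barred against its direction. It rests on an argument of Goldfarb and Hao, which we need for general labels.

**Lemma 1:** *Suppose that, over some consecutive steps, the nodes have nondecreasing labels $\lambda\in[0,\infty]$ with $\lambda(A)=0$, and that each introduced arc $p\to q$ satisfies $\lambda(p)<\lambda(q)=\min_{T_B}\lambda$. Let $u\to v$ be introduced when $\lambda(v)=\theta$. While this arc remains in the trees and $\lambda(u)<\theta$, no chain traverses it from $v$ to $u$.*

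*Proof.* Call a node *low* if its label is less than $\theta$. Let $C$ be the component containing $v$ when the arc is removed from the trees. We show by induction that $C$ has no low node. This holds at first, since $C$ lies in the former $T_B$. Let $p\to q$ be introduced next.

Suppose the arc lies in $T_A$. Since $A$ is low, $A\notin C$, so the chain can traverse the arc only from $u$ to $v$. The set $C$ gains nodes only if $p\in C$. These come from $T_B$, where all labels then exceed $\lambda(p)\ge\theta$.

Suppose the arc lies in $T_B$. Then $\lambda(q)\le\lambda(u)<\theta$, so $q\notin C$. Again the chain can traverse the arc only from $u$ to $v$, and $C$ gains nothing. ∎

*Proof of Theorem 1.* The only direction that a step can open is $q\to p$. Under either rule $d(q)=d(p)+\ell_{pq}$, so $d$ never decreases. Under Rule 2 we also have $d'(p)=d'(q)+\ell_{pq}$, so $d'$ never decreases. All distances are finite while an arc is eligible.

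Call an introduction of an arc, other than its first, a *reversal* if its direction is opposite to that of the preceding one, and a *repeat* otherwise. Before a repeat of $u\to v$, the arc must have left the trees by being barred from $v$ to $u$. Put $W=\sum h_v$, and note that
$$\frac1{\ell_{uv}}\le\frac14\Big(\frac1{h_u}+\frac1{h_v}\Big).\tag{1}$$

(a) Every open path from $A$ into $T_B$ uses an eligible arc, so Lemma 1 applies with $\lambda=d$. Between successive introductions of an arc $e$, the label of its tail grows by at least $\ell_e$. This is immediate for a reversal, and follows from the lemma for a repeat. In particular the process is finite.

Take $d$ just before the last step. By (1), the number of steps is at most
$$m+\sum_{uv}\frac{\min(d(u),d(v))}{\ell_{uv}}\le m+\frac14\sum_v h_vd(v).$$
Since $d(v)\le h_v+2\sum_{u:\,d(u)<d(v)}h_u$, the last sum is at most $W^2$. Cauchy's inequality gives $W^2\le2nm$.

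(b) A *phase* of Rule 2 is a maximal run of steps with the same $D=d(B)$. Call $v$ *live* if $d(v)+d'(v)=D$. Within a phase the live set only shrinks, and live nodes keep their distances.

Put $\lambda=d$ on live nodes and $\lambda=\infty$ elsewhere. A live node of $T_B$ with least label has a predecessor on a shortest path, and this predecessor lies in $T_A$. Hence Lemma 1 applies throughout the phase.

An arc introduced as $u\to v$ is not reversed in the same phase, because $d(v)+\ell_{uv}+d'(u)>D$. It is not repeated either, because it cannot be barred from $v$ to $u$ while $u$ is live. So, for any weights, each arc is introduced at most once in a phase.

Now scale the equal lengths to 1. At the start of a phase let there be $1+a_i$ live nodes with $d=i$, for $0\le i\le D$. Then $\sum a_i\le n-D-1$, and the phase has at most
$$\sum_{i<D}(1+a_i)(1+a_{i+1})\le2n+\Big(\sum_{i\text{ even}}a_i\Big)\Big(\sum_{i\text{ odd}}a_i\Big)\le2n+\frac{(n-D-1)^2}{4}$$
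steps. Summing over $1\le D\le n-1$ gives (b).

(c) Here $W\le\sqrt{2m}+n$, and there are at most $2W$ phases. Suppose an arc introduced as $u\to v$ next leaves the trees barred from $v$ to $u$. By Lemma 1 it stays in the trees until the phase ends or $u$ ceases to be live. Meanwhile no parallel arc is eligible. Thus each phase has at most $n^2$ such introductions, and there are $O(n^2\sqrt m)$ repeats in all.

Let $\rho(v)$ be the value of $\min(d(v),d'(v))$ at the last step at which $v$ is live, or 0 if there is none. A reversal of $e=uv$ raises both $d(\text{tail})$ and $d'(\text{head})$ by at least $\ell_e$, and a repeat lowers neither. So $e$ has at most $\min(\rho(u),\rho(v))/\ell_e$ reversals. By (1) and $\deg v\le nh_v^2$, the reversals number at most $\frac n4\sum h_v\rho(v)$.

Take a shortest path $P$ at the last step, of length $D$. For its interior nodes, the intervals $[d(v)-h_v,\,d(v)+h_v]$ lie in $[0,D]$ and do not overlap. The integral of $\min(x,D-x)$ over such an interval equals $2h_v\rho(v)$, except that on one interval it may be smaller by at most $h_{\max}^2$. The nodes off $P$ have total weight at most $W-D/2$, and each has $\rho\le D/2$. Therefore
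$$\sum_v h_v\rho(v)\le\frac{D^2}8+\frac{h_{\max}^2}2+\Big(W-\frac D2\Big)\frac D2\le\frac{W^2+h_{\max}^2}2 .$$
Since $nh_{\max}^2=O(m)$, there are at most $nm/4+O(m+n^2\sqrt m)$ reversals. First introductions number at most $m$. ∎

## III. Description of the Networks

The graph has nodes $A$ and $B$, two *hubs* $H_0,H_1$, and two *sides* $V_0,V_1$ of $s$ nodes each. Subscripts on $H$ and $V$ are read modulo 2. The arcs are:

- a *spoke* from each node of $V_i$ to $H_i$;
- the *terminal arcs* $AH_0$ and $BH_1$, also called the spokes of $A$ and $B$;
- one *chord* between any two nodes of $V_0\cup\{A\}$, and one between any two nodes of $V_1\cup\{B\}$;
- $M$ *cross chords* between the sides, consisting of $\mu$ parallel copies of either the complete bipartite graph or a perfect matching.

Let $m$ be at least the number of arcs. The starting trees are the two stars of spokes, and all chords are idle.

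Fix $R\ge3$ with $2R+2\le s$. A *placement* chooses, for each *stage* $j=0,\dots,R$, two cross chords $p_jq_j$ and $q_j'p_j'$, called the *keys* of the stage. Here
$$p_j,q_j'\in V_j,\qquad q_j,p_j'\in V_{j+1},$$
and all these nodes are distinct. In both of our graphs, any choice of the first few stages extends to a placement. The direction from $V_j$ to $V_{j+1}$ is *forward for $j$*, and the other is *backward for $j$*.

Take numbers
$$Q,\ N_0,\ N_0',\ \ \big(N_j,\,N_j',\,t_j,\,t_j',\,x_j,\,x_j',\,y_j,\,y_j'\big)_{j=1,\dots,R},\ \ z,\ z',$$
each 100 times the next, with $z'=1000m$. Assign capacities as follows.

| Stage | Arc | Capacity |
|---|---|---|
| $0$ | $Ap_0$ and the key $p_0q_0$ | $Q$ |
| $0$ | spoke of $q_0$ | $N_0$ |
| $j\ge1$ | *link* $q_{j-1}p_j$ | $Q$ |
| $j\ge1$ | key $p_jq_j$ | $N_j$ |
| $j\ge1$ | spoke of $p_j$ | $N_j+t_j$ |
| $j\ge1$ | spoke of $q_j$ | $N_j+y_j$ |
| $j\ge1$ | *feeder* $p_{j-1}q_j$ (for $j=1$, $Aq_1$ instead) | $x_j$ |

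Make the same assignments for the primed nodes, using $B$ for $A$ and the primed numbers, with $Q$ unchanged. All remaining chords have capacity 1. All remaining nonterminal spokes, including those of $p_0$ and $p_0'$, have capacity $2m$. These remaining chords and spokes are *small*, the arcs of capacity $Q$ are *wide*, and all others are *graded*.

The node $A$ and the unprimed nodes of the placement are the *entry nodes*. The node $B$ and the primed ones are the *exit nodes*. The wide and graded chords on the entry nodes form the ladder of Fig. 1, in which double lines are wide.

```
   A ------ q1 ====== p2 ------ q3 ====== p4 ...    spokes to H0
   ‖        |         |         |         |
   p0       |         |         |         |
   ‖        |         |         |         |
   q0 ===== p1 ------ q2 ====== p3 ------ q4 ...    spokes to H1

                        Fig. 1
```

The *entry rails* are $A,q_1,p_2,\dots$ at $H_0$ and $q_0,p_1,q_2,\dots$ at $H_1$. The *exit rails* are $q_0',p_1',q_2',\dots$ at $H_0$ and $B,q_1',p_2',\dots$ at $H_1$. The *proper* direction of a rail spoke is toward the hub on an entry rail, and away from it on an exit rail.

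The terminal capacities are fixed by two *balance conditions*. At $H_0$, the spokes of the entry rail have total capacity $z$ more than those of the exit rail. At $H_1$, those of the exit rail have $z'$ more than those of the entry rail. Both terminal capacities exceed $N_0'/2$, and neither depends on the placement.

The intention is as follows. A key of a late stage cannot by itself saturate the spoke at either end, so it behaves like a small chord. When its stage arrives, the computation is held up if both keys are barred backward. The search for one of them turns many other cross chords forward, and these are then backward for the next stage.

We shall need one explicit flow. Leave the small arcs empty. Saturate every rail spoke in its proper direction, except that the terminal arcs fall short by $z$ and $z'$. This balances the hubs. Saturate each entry feeder toward $q_j$, and let $\varphi_j$ be the flow in the link of stage $j$, with $\varphi_{R+1}=x_{R+1}=0$. Conservation requires the key of stage $j\ge1$ to carry
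$$\kappa_j=N_j+y_j+\varphi_{j+1}-x_j,\qquad\text{with}\qquad\varphi_j=N_j+t_j+\kappa_j+x_{j+1}.$$
By downward induction, $0\le\kappa_j\le N_j$ and $\varphi_j\le3N_j$. Send $N_0+\varphi_1$ along $A,p_0,q_0$, and treat the exit nodes symmetrically. The result is a feasible flow of value $\Lambda-z$, where $\Lambda$ is the total capacity of the entry rail spokes.

The cut around the entry nodes has capacity at most $\Lambda+3m<Q$. Consequently:

(2) *Every flow has value less than $Q$. In a maximal flow, each entry rail spoke is within $z+3m$ of saturation in its proper direction.*

## IV. Proof of the Lower Bounds

**Theorem 2:** *Let $n$ be sufficiently large, and let a blind rule be given. In each case below there is a network with at most $n$ nodes, integer capacities and a starting state of zero flow, on which no tie occurs and the stated bound holds.*

*(a) If the rule is deterministic, it takes at least $n^3/48-O(n^2)$ steps on a simple network.*

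*(b) If the rule is deterministic and $m\ge n^2$, it takes at least $nm/8-O(m+n^3)$ steps on a network of at most $m$ arcs.*

*(c) If the rule is randomized and $m\ge n$, it takes at least $c\,m\min(n,\sqrt m)$ steps in expectation on a network of at most $m$ arcs, which is simple if $m\le n^2$. Here $c>0$ is an absolute constant.*

The lemmas concern arbitrary runs from the starting state of section III. We first compare sums of capacities. A *form* is a sum $\sum k_ec_e$ over the graded arcs, with integers $|k_e|\le3$. An arc is *$j$-old* if it is terminal or is a graded arc of a stage less than $j$.

**Lemma 2:** *A form has absolute value at least $0.8\,\omega$ in each of these cases:*

*(i) some coefficient is nonzero, and $\omega=z'$;*

*(ii) $j\ge1$, some $j$-old arc has nonzero coefficient, the spokes of $p_j$ and $p_j'$ have coefficient zero, and $\omega=t_j'$;*

*(iii) $j\ge2$, some $j$-old arc has nonzero coefficient, at each hub at least one of the two spokes of stage $j-1$ has coefficient zero, and $\omega=y_{j-1}'$.*

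*Proof.* Eliminate the terminal capacities by the balance conditions, and expand in the numbers $N_0,\dots,z'$. The coefficients are integers of absolute value at most 15. Since $1-15/99>0.8$, it suffices to find a number at least $\omega$ whose coefficient is nonzero.

The graded capacities of each stage are linearly independent expressions in the numbers of that stage. This settles all three cases when both terminal coefficients vanish.

Otherwise, take a hub whose terminal arc has nonzero coefficient. Elimination adds plus or minus this coefficient to $z$ or $z'$, and to every other rail spoke at the hub. This proves (i). In (ii), one of $p_j,p_j'$ is at this hub, so $t_j$ or $t_j'$ survives. In (iii), a spoke of stage $j-1$ acquires a nonzero coefficient, so some number of that stage survives. ∎

Say that a node of $V_0\cup V_1$ *hangs* if its spoke is its only tree arc.

**Lemma 3:** *No tie occurs, every step increases the flow, and no wide arc is barred. The only small arcs in the trees are spokes of hanging nodes, and side nodes outside the placement always hang. If the introduced arc is small, it is barred at once. If it is not small, the chain has at most one small arc, and that arc, when present, is barred.*

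*Proof.* The flow starts at zero, so no arc ever carries more than the flow value. By (2), no wide arc is ever saturated.

For the rest we use induction. The small arcs outside the trees are chords and possibly the spokes of $p_0,p_0'$, so they carry at most $5m$ in all. The theorem of [1] therefore gives:

(3) *The slack of a graded arc of the chain is within $5m$ of a form involving that arc and no other tree arc. The difference between the slacks of two such arcs is within $10m$ of a form that involves a tree arc precisely when it is one of the two.*

By Lemma 2(i), the graded slacks are distinct and exceed $700m$. A small tree spoke on the chain belongs to a hanging end of the introduced arc $e$. It carries at most $m$, so its slack lies between $m$ and $3m$.

If $e$ is a small chord, its slack is 1 or 2, and it is barred. If $e$ is a small spoke, its slack is $4m$ and the chain has no other small arc, so again $e$ is barred. If $e$ is not small but the chain has a small arc, then $e$ is a wide arc at $p_0$ or $p_0'$, and the spoke of that node is barred. In the remaining case a unique graded arc is barred. Each case preserves the assertions. ∎

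**Lemma 4:** *The spokes of each rail are barred in the order of the rail and in their proper direction. Once barred, they stay barred.*

*Proof.* By symmetry, consider the entry rail at $H_i$. We first prove:

(4) *If $u$ is on this rail, and neither its spoke nor any earlier spoke of the rail is a tree arc, then $H_i\in T_A$ implies $u\in T_A$.*

Suppose that $H_i\in T_A$ and $u\in T_B$. By Lemma 3, the tree path from $u$ to $B$ runs in the ladder until it leaves by the spoke of a rail node $w'$. This spoke leads to a hub in $T_B$, necessarily $H_{i+1}$. The tree path from $A$ to $H_i$ therefore leaves the ladder at a node $w$ of the rail at $H_i$, and $w$ lies beyond $u$.

The nodes $A,u,w,w'$ occur in this cyclic order on the outer boundary of the plane ladder. So the paths from $A$ to $w$ and from $u$ to $w'$ meet. They belong to different trees, a contradiction.

Now use induction on the steps. By (4), a spoke already barred is not eligible. Suppose a step bars the spoke of a node $u$, of stage $j$, while the preceding spoke is a tree arc. Then the spokes of $u$ and its rail neighbors have always been tree arcs. The chords joining $u$ to these neighbors have never been eligible, and are idle. After the step, the spoke of $u$ thus carries at most $N_j+m$, which is less than its capacity. This proves the order.

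Finally, if the spoke of $u$ were barred from $H_i$ to $u$, the new state would contradict (4). ∎

A node of $V_0\cup V_1$ is *$j$-free* if it belongs to no stage less than $j$. A cross chord is *$j$-free* if both its ends are. A state is *$j$-quiet* if all $j$-free nodes hang. It is *$j$-locked* if, in addition, both keys of stage $j$ are barred backward for $j$.

**Lemma 5:** *In a $j$-locked state, $j\ge2$, the spokes of $q_{j-1}$ and $q_{j-1}'$ are tree arcs. Hence the links of stage $j$ are not eligible.*

*Proof.* Measure the slack of each rail spoke in its proper direction. The small spokes at $H_j$ carry at most $4m$ in all. By conservation and the balance condition, the total slacks of the two rails at $H_j$ differ by at most $z+4m$.

Suppose the spoke of $q_{j-1}$ is barred. By Lemma 4, it and all earlier spokes of its rail have slack zero. The node $p_j$ receives $N_j$ through its key, so its spoke has slack at most $t_j+x_{j+1}+m$. Each later spoke has slack at most twice its capacity. The entry rail therefore has total slack less than $2t_j$.

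But $q_j'$ receives $N_j'$ through its key, and its other chords carry at most $x_j'+m$. Its spoke thus carries flow toward the hub, and has slack greater than $N_j'=100t_j$. This is a contradiction.

The argument for $q_{j-1}'$ is the same, at $H_{j+1}$, with the bounds $2t_j'$ and $N_j$. ∎

The next lemma shows that a blind rule cannot learn about a stage in advance.

**Lemma 6:** *Let two placements agree on the stages less than $j$, where $j\ge2$. Suppose their runs have reached the same basic partition and introduce the same arc $e$. Assume that either*

*(α) the state is $(j-1)$-quiet, or*

*(β) the state is $j$-locked for both placements, and $e$ is a key of stage $j$ in neither.*

*Then both runs bar the same arc, and the new state is $j$-quiet.*

*Proof.* Put $\omega=y_{j-1}'$ in case (α) and $\omega=t_j'$ in case (β). A wide chord with a $j$-free end is a link whose two ends have tree spokes to the same hub, by quietness or by Lemma 5. It is therefore idle and not eligible. Call the other chords with a $j$-free end *minor*, excepting in case (β) the keys of stage $j$. In either placement the minor chords have total capacity at most $\omega/50$.

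*Suppose first that $e$ has a $j$-free end.* Then $e$ is minor. We show that it is barred in each placement, so that the trees do not change. By Lemma 3 we may assume that $e$ is graded, in which case the chain has no small arc.

The slack of $e$ is at most $\omega/25$. By (3) and Lemma 2, using (iii) in case (α) and (ii) in case (β), every $j$-old arc of the chain has slack at least $0.8\omega-5m$. No such arc is barred.

The remaining graded tree arcs are spokes of stages at least $j$. By Lemmas 4 and 5, none can be barred, except possibly those of $q_j$ and $q_j'$ in case (β), and then only in the proper direction. But the key takes $N_j$ away from $q_j$, while the other chords bring at most $x_j+m$. So the spoke of $q_j$ cannot carry flow toward the hub. The node $q_j'$ is symmetric. Hence $e$ is barred.

*Suppose now that $e$ has no $j$-free end.* The chain avoids the $j$-free nodes, which continue to hang. Its arcs have the same capacities in both placements. If one of them is small, Lemma 3 identifies the barred arc.

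Otherwise, any two graded arcs of the chain have slacks differing by at least $0.8\omega-10m$. In case (β) this follows from (3) and Lemma 2(ii). In case (α), Lemma 2(iii) applies: if both spokes of stage $j-1$ at one hub were on the chain, $e$ would join an entry node to an exit node and would be small.

Now pass from one placement to the other. The minor chords change each slack by at most $\omega/25$. In case (β) the keys change nothing. In both placements they carry $N_j$ and $N_j'$ from nodes hanging on $H_{j+1}$ to nodes hanging on $H_j$, and their effect on the chain depends only on these hubs. Differences of slacks thus change by at most $0.08\omega$, and the same arc has the least slack. ∎

Fix a deterministic blind rule. By Lemma 3 its run is finite. The final state is not $R$-quiet, for if $p_R$ hung, its spoke would be at least $t_R-m$ short of saturation, contrary to (2).

For $1\le j\le R$, let $\tau_j$ be the first time, counted in steps, at which the state is not $j$-quiet. Then $\tau_1\le\dots\le\tau_R$. For $j\ge2$, let *period $j$* consist of steps $\tau_{j-1}+1,\dots,\tau_j$. Let $Y_j$ be the set of $j$-free cross chords barred backward for $j$ at time $\tau_{j-1}$. Call an ordered pair of disjoint chords of $Y_j$ *admissible*.

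**Corollary:** *Fix the stages less than $j$, where $j\ge2$. The run through time $\tau_{j-1}$ is $j$-quiet and does not depend on the other stages. If admissible pairs exist, there is a finite list of arcs with these properties:*

- *Whenever the keys of stage $j$ form an admissible pair, the list contains one of them. Period $j$ then introduces the terms of the list in order, up to and including the first such key.*
- *For some admissible pair, called* slowest, *that key is the last term.*

*Proof.* The first assertion follows by induction from Lemma 6(α). With an admissible pair, Lemma 6(β) keeps the state $j$-locked until a key of stage $j$ is introduced, so this happens within period $j$. The same lemma shows that any two such runs agree until either introduces one of its keys of stage $j$. Take the list from a run in which this happens latest. ∎

There is also such a list for stage 0, beginning at the first step, with all disjoint pairs of cross chords admissible. To see this, note that only cross chords are eligible while the starting trees remain. Any of them other than a key of stage 0 is barred at once. For a small chord this is Lemma 3. For a later key, Lemma 4 excludes the spokes at its ends, and the flow value stays below $N_0'/2$, which excludes the terminal arcs. The terms of this list are distinct.

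*Proof of Theorem 2(a) and (b).* Let $s$ be the largest even number with $2s+4\le n$, and put $R=s/2-1$. Choose the stages in order. Take a slowest pair for stage 0, and choose stage 1 arbitrarily. For $j\ge2$, take a slowest pair if an admissible pair exists. Otherwise the chords of $Y_j$, if there are any, share a node, since they form a bipartite graph with no two disjoint arcs. In that case include one of them among the keys.

Every $(j+1)$-free chord $g\in Y_j$ is introduced in period $j$. Indeed, such a chord exists only if a slowest pair was taken. One key of that pair is absent from the list, and together with $g$ it forms an admissible pair. So $g$ is on the list. In the same way, every 1-free cross chord is barred before a key of stage 0 is introduced.

Let $g$ be a $(k+1)$-free cross chord, where $2\le k<R$. Through time $\tau_k$ the state is $(k+1)$-quiet, so each introduction of $g$ in periods $2,\dots,k$ simply reverses its bar. Let $a_j$ count its introductions in period $j$. Put $b_j=0$ if $g\in Y_j$ and $b_j=1$ otherwise. Then
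$$a_j\ge1-b_j+b_{j+1}.$$
For if $b_j=0$, then $a_j\ge1$, and $a_j$ is even when $b_{j+1}=1$. If $b_j=b_{j+1}=1$, the bar has changed direction. The remaining case is trivial.

Summing, $g$ is introduced at least $k-2$ times. If $M_i$ denotes the number of $i$-free cross chords, the run therefore has at least $\sum_{i=4}^RM_i$ steps.

For (a), use the complete bipartite graph with $\mu=1$ and $m=n^2$. Then $M_i=(s-2i)^2$, and the sum is
$$s^3/6-O(s^2)=n^3/48-O(n^2).$$
For (b), use the matching with $\mu=\lfloor(m-n^2/2)/s\rfloor$. The other arcs number $s^2+3s+2\le n^2/2$. Now $M_i=\mu(s-2i)$, and the sum is
$$\mu s^2/4-O(\mu s)=nm/8-O(m+n^3).$$

*Proof of Theorem 2(c).* Following Yao [11], we give a random placement that is bad on average for every deterministic blind rule. Averaging over the bits of a randomized rule then yields one placement that is bad for it.

Put $s=100\lfloor\min(n,\sqrt m)/400\rfloor$ and $R=s/100-1$. Use the complete bipartite graph, with $\mu=1$ if $m\le n^2$ and $\mu=\lfloor m/(2s^2)\rfloor$ otherwise. There are at most $m$ arcs, and $M=\mu s^2$ is at least a fixed fraction of $m$.

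Choose the keys of successive stages uniformly among the ordered disjoint pairs still free. At least $0.96M$ cross chords are free at every stage, and each key is uniform among them.

With probability at least $1/2$, neither key of stage 0 is among the first $M/4$ terms of its list. Call this event $E$. On $E$, at least $M/4$ cross chords are barred at the outset, and at least $0.21M$ of these are free at every stage.

Let $L_j$ be the length of period $j\ge2$. Condition on earlier stages for which $|Y_j|\ge M/10$. A cross chord meets at most $2M/s$ cross chords, so both keys lie in $Y_j$ with probability at least $0.1(0.1-2/s)\ge0.008$. The probability that a key is among the first $\lfloor M/1000\rfloor$ terms of the list is at most $2/960<0.003$. Hence, with $\gamma=5\cdot10^{-6}$,
$$\mathbb E L_j\ge\gamma M\Pr\big(|Y_j|\ge M/10\big).$$

Now let $2\le j<R$. On $E$, at least one of
$$|Y_j|\ge M/10,\qquad L_j\ge M/100,\qquad|Y_{j+1}|\ge M/10$$
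holds. For if the first two fail, at least $M/10$ barred $(j+1)$-free chords remain forward for $j$ throughout period $j$, and these belong to $Y_{j+1}$. It follows that
$$2\,\mathbb EL_j+\mathbb EL_{j+1}\ge\gamma M/2 .$$
Summing over $j$, the expected number of steps is at least $\gamma M(R-2)/6$. This proves (c). ∎

The list of capacity values is the same for all placements. Theorem 2 therefore holds even for rules that are told this list, provided they are not told which arc has which value. The largest capacity is $1000m\cdot100^{8R+4}$. If capacities are limited to $U\ge m^2$, the last proof, with fewer stages, gives a lower bound of order $m\min(n,\sqrt m,\log U)$.

When degrees are uneven, Theorem 1(a) gains more than a constant over $nm$. Take the networks of Theorem 2(c) with $m$ of order $n^{4/3}$, and attach a path at $A$ to bring the number of nodes to $n$. Then $\sum\sqrt{\deg v}=O(n)$, so Rule 1 takes $O(n^2)$ steps, although $nm$ has order $n^{7/3}$. Every blind rule needs order $n^2$ steps on some network of this family.

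For general networks with $m$ much smaller than $n^2$, our bounds leave a gap between $m^{3/2}$ and $nm$. For dense networks with unrestricted capacities they settle the order. A selection rule that is to take $o(nm)$ steps from every starting state must read capacities or amounts of flow.
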